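\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\normLP}[1]{\|#1\|_{\LP}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{alg}{Algorithm}

\title{A Short Convergence Proof for Successive Linear Programming
with Noisy Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust-region methods can be adapted to bounded noise by adding a constant
to both the actual and the predicted reduction. Hansknecht, Kirches, and
Manns applied this idea to successive linear programming. Their main
theorem says that the iterates return to an explicit critical region
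infinitely often, unless one of them is critical for the noisy model or the
objective tends to $-\infty$.

We give two counterexamples to the theorem as it is stated in their
preprint, and a short proof of a corrected version. The correction
calibrates the stabilization against the threshold that controls the
radius, asks that small radii grow after very successful steps, and adjusts
two constants. The first visit to the critical region needs no growth
condition. The proof rests on one observation: outside the critical region,
the smaller of the two trust-region radii, capped at a fixed value, never
decreases.
\end{abstract}

\section{Introduction}

Exact penalty functions and many regularized fitting problems are
non-smooth only through a convex outer function. They lead to the problem
\begin{equation}\label{eq:P}\tag{P}
  \min_{x\in\R^n}\ \phi(x):=\omega(F(x))
\end{equation}
with $\omega:\R^p\to\R$ convex and $F:\R^n\to\R^p$ continuously
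differentiable. For polyhedral $\omega$, a search direction can be obtained
from a linear program. Byrd, Gould, Nocedal, and Waltz built a method with
two trust regions on this fact \cite{BGNW04} and proved its global
convergence for exact data \cite{BGNW05}.

\paragraph{Bounded noise}
Suppose that only approximations $\tilde F$ and $\tilde F'$ are available,
where
\[
  \|\tilde F(x)-F(x)\|\le\eps_F
  \quad\text{and}\quad
  \|\tilde F'(x)-F'(x)\|\le\eps_{F'}
  \quad\text{for all }x\in\R^n.
\]
Here $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For
smooth objectives, Sun and Nocedal \cite{SN22} stabilized the reduction
ratio and showed that the gradient then falls below a noise-dependent level
infinitely often. Related work treats stochastic oracles
\cite{BCS26,CBS22}, equality constraints \cite{SN24}, and gradient sampling
\cite{BCZ26}. Hansknecht, Kirches, and Manns \cite{HKM} combined the
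stabilized ratio with the method of \cite{BGNW05}. Their Theorem~3.14,
which is derived from ten lemmas, is the only convergence analysis of this
combination that we know. All our statements about \cite{HKM} refer to the
arXiv version of February 2023. We have not examined later versions.

\paragraph{Contribution}
Our aim is a simpler proof of that theorem. It cannot be proved verbatim,
because it is false as stated (Section~\ref{sec:examples}).
Theorem~\ref{thm:main} has the same algorithm, the same three outcomes, and
the same formula for the size of the critical region. It differs in three
respects.
\begin{enumerate}
\item The lower bound on the stabilization uses the threshold $\rho_s$ for
  shrinking the radius, where \cite{HKM} uses the acceptance threshold
  $\rho_u$. Without this change the critical region may never be reached.
\item For infinitely many visits, small radii must grow after very
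  successful steps. The algorithm permits this but does not enforce it.
  Without it the iterates may leave the critical region for good.
\item Some entries of the constants $A$ and $B$ in the formula change. The
  changes are listed after the theorem.
\end{enumerate}

The proof needs two short lemmas and is simpler in three places. First, a
single linear lower bound along the LP step gives all the facts about the
Cauchy step. Second, capping the smaller radius at its target value makes
it monotone, which replaces the recursion through nested minima in
\cite[Lemma~3.12]{HKM}. Third, the gap $\rho_s-\rho_u$ supplies a fixed
decrease of the objective. This removes the separate treatment of runs with
finitely many accepted steps and the final case distinction.

Several ingredients are taken from earlier work. The Cauchy estimates and
the idea of following the minimum of the two radii are due to
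\cite{BGNW05}, and their noisy versions to \cite{HKM}. The first two
corrections carry over features of the smooth analysis in \cite{SN22},
which stresses that the radius has to grow in the presence of noise.
Counting the iterations that do not shrink the radius is a standard device,
see for example \cite[Theorem~3.2]{RB26}.

\paragraph{Structure of the Remainder}
Section~\ref{sec:algorithm} recalls the algorithm, and
Section~\ref{sec:analysis} contains the complete convergence proof. The
counterexamples follow in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusion} concludes.

\section{The Stabilized Successive Linear Programming Algorithm}
\label{sec:algorithm}

The algorithm works with the noisy objective
$\tilde\phi:=\omega\circ\tilde F$ and the models
\[
  \tilde\ell_k(d):=\omega\bigl(\tilde F(x_k)+\tilde F'(x_k)d\bigr),
  \qquad
  \tilde q_k(d):=\tilde\ell_k(d)+\tfrac12\langle d,B_kd\rangle,
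\]
where $B_k$ is symmetric. One trust region is Euclidean. The other is
defined by a norm $\normLP{\cdot}$, and we fix $\gamma>0$ with
$\|d\|\le\gamma\normLP{d}$ for all $d$. The parameters satisfy
\[
  0<\rho_u<\rho_s<1,\quad
  0<\kappa_l\le\kappa_u<1,\quad
  \eta,\tau\in(0,1),\quad
  \theta>0,\quad
  \Delta^{\LP}_{\max}\ge1,
\]
and $\vartheta\ge0$ is the stabilization parameter.

\begin{alg}[Algorithm 1 in \cite{HKM}]\label{alg:slp}
Given $x_0\in\R^n$, $\Delta_0>0$, and
$0<\Delta^{\LP}_0\le\Delta^{\LP}_{\max}$, repeat for $k=0,1,\dots$:
\begin{enumerate}
\item \emph{LP step.} Let $d_k^{\LP}$ minimize $\tilde\ell_k(d)$ subject to
  $\normLP{d}\le\Delta_k^{\LP}$.
\item \emph{Cauchy step.} Start from
  $\alpha_k=\min(1,\Delta_k/\|d_k^{\LP}\|)$ and multiply $\alpha_k$ by
  $\tau$ as long as $d_k^C:=\alpha_kd_k^{\LP}$ violates
  \[
    \tilde\phi(x_k)-\tilde q_k(d_k^C)
    \ge\eta\bigl[\tilde\phi(x_k)-\tilde\ell_k(d_k^C)\bigr].
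  \]
\item \emph{Trial step.} Choose $d_k$ with $\|d_k\|\le\Delta_k$ and
  $\tilde q_k(d_k)\le\tilde q_k(d_k^C)$, and set
  \[
    P_k:=\tilde\phi(x_k)-\tilde q_k(d_k),
    \qquad
    \tilde\rho_k:=
    \frac{\tilde\phi(x_k)-\tilde\phi(x_k+d_k)+\vartheta}{P_k+\vartheta}.
  \]
\item \emph{Acceptance.} If $\tilde\rho_k\ge\rho_u$, set $x_{k+1}=x_k+d_k$
  and choose $\Delta^{\LP}_{k+1}\in[\normLP{d_k^C},\Delta^{\LP}_{\max}]$,
  with $\Delta^{\LP}_{k+1}\le\Delta^{\LP}_k$ if $\alpha_k<1$.
  Otherwise set $x_{k+1}=x_k$ and choose
  $\Delta^{\LP}_{k+1}\in
  [\min(\theta\normLP{d_k},\Delta_k^{\LP}),\Delta_k^{\LP}]$.
\item \emph{Radius update.} If $\tilde\rho_k\ge\rho_s$, choose
  $\Delta_{k+1}\ge\Delta_k$. Otherwise choose
  $\Delta_{k+1}\in[\kappa_l\|d_k\|,\kappa_u\Delta_k]$.
\end{enumerate}
\end{alg}

We call iteration $k$ \emph{very successful} if $\tilde\rho_k\ge\rho_s$. To
measure both trust regions on one scale, we write
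\[
  |d|:=\gamma\normLP{d},\qquad
  \Lambda_k:=\gamma\Delta_k^{\LP},\qquad
  R:=\gamma\Delta^{\LP}_{\max}.
\]
Thus $\|d\|\le|d|$ and $\Lambda_k\le R$, and the LP trust region is
$\{d:|d|\le\Lambda_k\}$.

\section{Convergence Analysis of Algorithm~\ref{alg:slp}}
\label{sec:analysis}

After fixing assumptions and constants in Section~\ref{sec:assumptions}, we
estimate the Cauchy step in Section~\ref{sec:model}. This yields the
monotonicity of the capped radius in Section~\ref{sec:radii}, from which
the theorem follows in Section~\ref{sec:theorem}.

\subsection{Standing Assumptions and the Critical Region}
\label{sec:assumptions}

The following three assumptions hold throughout
Section~\ref{sec:analysis}. We do not need $\omega$ to be polyhedral.

\begin{ass}\label{ass:lip}
The maps $\omega$, $F$, and $F'$ are Lipschitz continuous with positive
constants $L^\omega$, $L^F$, and $L^{F'}$.
\end{ass}

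\begin{ass}\label{ass:hess}
There is $\beta>0$ with $\|B_k\|\le\beta$ for all $k$.
\end{ass}

\begin{ass}\label{ass:stab}
It holds that $(1-\rho_s)\vartheta\ge M_0+M_1$, where
$M_0:=2L^\omega\eps_F$ and $M_1:=L^\omega\eps_{F'}$.
\end{ass}

Assumptions~\ref{ass:lip} and~\ref{ass:hess} are those of \cite{HKM}. Only
the upper bound on $\langle d,B_kd\rangle$ is displayed there, but the
matrices are called bounded and \cite[Lemma~3.4]{HKM} uses both bounds.

As in \cite{HKM}, the noisy criticality measure and the critical regions
are
\[
  \tilde\Psi(x):=\tilde\phi(x)-\min_{\normLP{d}\le1}
  \omega\bigl(\tilde F(x)+\tilde F'(x)d\bigr),
  \qquad
  C(\delta):=\{x:\tilde\Psi(x)\le\delta\}.
\]
With $M_2:=L^\omega L^{F'}+\beta/2$, $L:=L^\omega(L^F+\eps_{F'})$, and
$\kappa:=\min(\theta,\kappa_l)$, we set
\[
  A:=\min(\kappa,\Delta_0,\Lambda_0),
  \qquad
  B:=\min\left(\frac{(1-\rho_s)\eta\kappa^2}{M_2R},\ \frac1L,\
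  \frac{2(1-\eta)\tau}{\beta R}\right),
\]
and
\begin{equation}\label{eq:dmax}
  \delta_{\max}:=\max\left(
  \sqrt{\frac{\vartheta(1-\rho_u)R}{\rho_u\eta B}},\
  \frac{\vartheta(1-\rho_u)R}{\rho_u\eta A}\right).
\end{equation}
For a given level $\delta>0$, the \emph{target radius} and the
\emph{capped radius} are
\[
  \bar r:=\min(A,B\delta),
  \qquad
  r_k:=\min(\Delta_k,\Lambda_k,\bar r).
\]
Note that $r_0=\bar r$.

\subsection{Analysis of the Cauchy Step}\label{sec:model}

The first lemma says that, away from criticality, a Cauchy step is shorter
than $\bar r$ only if one of the trust regions cuts it off.

\begin{lem}[cf.\ Lemmas 3.8--3.11 in \cite{HKM}]\label{lem:cauchy}
If $\tilde\Psi(x_k)\ge\delta>0$ and $r_k>0$, then the line search is
finite,
\[
  |d_k^C|\ge
  \begin{cases}
    \min(\Delta_k,\bar r)&\text{if }\alpha_k<1,\\
    \min(\Lambda_k,\bar r)&\text{if }\alpha_k=1,
  \end{cases}
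  \qquad\text{and}\qquad
  P_k\ge\frac{\eta\delta}{R}\,r_k.
\]
\end{lem}

\begin{proof}
The function $m(d):=\tilde\phi(x_k)-\tilde\ell_k(d)$ is concave with
$m(0)=0$, so $m(\alpha d)\ge\alpha m(d)$ for $\alpha\in[0,1]$. Choose $e$
with $\normLP{e}\le1$ and $m(e)\ge\delta$. Since
$\Lambda_k/R\le\min(1,\Delta_k^{\LP})$, comparison with the feasible point
$(\Lambda_k/R)e$ gives $m(d_k^{\LP})\ge\delta\Lambda_k/R$. Hence
\begin{equation}\label{eq:slope}
  m(d)\ge\frac{\delta}{R}\,|d|
  \qquad\text{for all $d$ on the segment from $0$ to $d_k^{\LP}$.}
\end{equation}
The line search discards such a point $d$ only if
$\tfrac12\langle d,B_kd\rangle>(1-\eta)m(d)$. By \eqref{eq:slope} this
forces $|d|>2(1-\eta)\delta/(\beta R)\ge\bar r/\tau$, so the search is
finite.

If $\alpha_k<1$, then either $d_k^C/\tau$ was discarded and
$|d_k^C|>\bar r$, or $|d_k^C|\ge\|d_k^C\|=\Delta_k$. If $\alpha_k=1$, then
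either $|d_k^C|=\Lambda_k$, or $d_k^C$ is an interior and hence a global
maximizer of the concave function $m$. In the latter case
$\|\tilde F'(x_k)\|\le L^F+\eps_{F'}$ gives
$\delta\le m(d_k^C)\le L|d_k^C|$, so $|d_k^C|\ge\bar r$.

Finally, $P_k\ge\eta\,m(d_k^C)\ge\eta\delta r_k/R$ by \eqref{eq:slope}.
\end{proof}

\subsection{Monotonicity of the Capped Radius}\label{sec:radii}

Each new radius is bounded below by the old one, by the length of the
Cauchy step, or by a multiple of the length of a step that was not very
successful. It remains to show that steps of the last kind are long. We
record a spare factor
\[
  \sigma:=\sqrt{2M_2/(L^\omega L^{F'}+\beta)}>1,
\]
which is used only in part (b) of the theorem.

\begin{lem}\label{lem:monotone}
If $\tilde\Psi(x_k)\ge\delta>0$ and $r_k>0$, then $r_{k+1}\ge r_k$. If in
addition $\tilde\rho_k<\rho_s$, then
\begin{equation}\label{eq:long}
  \kappa\|d_k\|\ge\min(\sigma r_k,\bar r)\ge r_k.
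\end{equation}
\end{lem}

\begin{proof}
Taylor's formula and the noise bounds give
\[
  \|\tilde F(x_k+d_k)-\tilde F(x_k)-\tilde F'(x_k)d_k\|
  \le2\eps_F+\eps_{F'}\|d_k\|+\tfrac12L^{F'}\|d_k\|^2.
\]
For $\tilde\rho_k<\rho_s$ we therefore have
\[
  (1-\rho_s)(P_k+\vartheta)
  <\tilde\phi(x_k+d_k)-\tilde q_k(d_k)
  \le M_0+M_1\|d_k\|+\frac{M_2}{\sigma^2}\|d_k\|^2.
\]
If $\|d_k\|\ge1$, then $\kappa\|d_k\|\ge A\ge\bar r$. Otherwise
$(1-\rho_s)\vartheta\ge M_0+M_1\|d_k\|$ by Assumption~\ref{ass:stab}, and
Lemma~\ref{lem:cauchy} yields
\[
  \kappa^2\|d_k\|^2
  >\sigma^2\,\frac{(1-\rho_s)\eta\kappa^2}{M_2R}\,\delta r_k
  \ge\sigma^2B\delta\,r_k\ge\sigma^2r_k^2.
\]
This proves \eqref{eq:long}.

Now $\Delta_{k+1}\ge\Delta_k$ if $\tilde\rho_k\ge\rho_s$, and
$\Delta_{k+1}\ge\kappa\|d_k\|$ otherwise. Likewise
$\Lambda_{k+1}\ge|d_k^C|$ if $\tilde\rho_k\ge\rho_u$, and
$\Lambda_{k+1}\ge\min(\kappa\|d_k\|,\Lambda_k)$ otherwise. By
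Lemma~\ref{lem:cauchy} and \eqref{eq:long}, each of these four bounds is at
least $r_k$.
\end{proof}

\subsection{Global Convergence Theorem}\label{sec:theorem}

Lemma~\ref{lem:monotone} does not protect the radii inside the critical
region. For repeated visits they must be able to recover. We say that a run
satisfies the \emph{growth condition} if there is $\nu>1$ such that, in
every very successful iteration,
\begin{equation}\label{eq:G}\tag{G}
  \Delta_{k+1}\ge\min(\nu\Delta_k,\Delta_0)
  \quad\text{and, if $\alpha_k=1$,}\quad
  \Lambda_{k+1}\ge\min(\nu|d_k^C|,\Lambda_0).
\end{equation}
Such choices are always available in Algorithm~\ref{alg:slp}, and no radius
is ever required to exceed its initial value.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:lip}--\ref{ass:stab} hold, and let
$\delta\ge\delta_{\max}$ be positive. In particular, $\delta=\delta_{\max}$
is admissible if $\vartheta>0$. Then for every run of
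Algorithm~\ref{alg:slp}, either
\[
  \tilde\Psi(x_k)=0\ \text{ for some }k,
  \qquad\text{or}\qquad
  \lim_{k\to\infty}\tilde\phi(x_k)=-\infty,
\]
or both of the following statements hold.
\begin{enumerate}
\item[(a)] For every $K$ with $r_K=\bar r$, and in particular for $K=0$,
  there is $k\ge K$ with $x_k\in C(\delta)$.
\item[(b)] If the run satisfies \eqref{eq:G}, then $x_k\in C(\delta)$ for
  infinitely many $k$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume that $\tilde\Psi(x_k)>0$ for all $k$. Then all radii are positive,
by induction and Lemma~\ref{lem:monotone} applied at the level
$\tilde\Psi(x_k)$. Suppose that (a) or (b) fails, so that
$\tilde\Psi(x_k)>\delta$ for all $k$ from some index $K$ on. We show that
$\tilde\phi(x_k)\to-\infty$.

By Lemma~\ref{lem:monotone}, the sequence $(r_k)_{k\ge K}$ is
non-decreasing. Thus $\Delta_k\ge r_K>0$ for $k\ge K$. Infinitely many
iterations are therefore very successful, because all others have
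$\Delta_{k+1}\le\kappa_u\Delta_k$.

\emph{Step 1: $r_k=\bar r$ for all large $k$.}
If (a) fails at $K$, this follows from $r_K=\bar r$. If (b) fails, then
\eqref{eq:G} holds, and we may take $\nu\le\sigma$. Put
$r_k^+:=\min(\nu r_k,\bar r)$. For every $k\ge K$ we have
$\Delta_{k+1}\ge r_k^+$, by \eqref{eq:G} or by \eqref{eq:long}. For very
successful $k>K$, Lemma~\ref{lem:cauchy} and \eqref{eq:G} give
\[
  \Lambda_{k+1}\ge
  \begin{cases}
    |d_k^C|\ge\min(\Delta_k,\bar r)\ge r_{k-1}^+
      &\text{if }\alpha_k<1,\\
    \min(\nu|d_k^C|,\Lambda_0)\ge r_k^+
      &\text{if }\alpha_k=1.
  \end{cases}
\]
Hence $r_{k+1}\ge\min(\nu r_{k-1},\bar r)$ infinitely often. As $r_k$
converges to a positive limit, $r_{k+1}<\nu r_{k-1}$ for large $k$. So
$r_k$ reaches $\bar r$ and stays there.

\emph{Step 2: descent.}
For large $k$, Lemma~\ref{lem:cauchy} now gives
$P_k\ge\bar P:=\eta\delta\bar r/R>0$. By \eqref{eq:dmax}, the inequality
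$\delta\ge\delta_{\max}$ says precisely that
$\rho_u(\bar P+\vartheta)\ge\vartheta$. Every accepted step with large
index therefore satisfies
\begin{equation}\label{eq:descent}
  \tilde\phi(x_k)-\tilde\phi(x_{k+1})
  =\tilde\rho_k(P_k+\vartheta)-\vartheta
  \ge(\tilde\rho_k-\rho_u)(\bar P+\vartheta).
\end{equation}
So $\tilde\phi(x_k)$ is eventually non-increasing, and it drops by at least
$(\rho_s-\rho_u)\bar P$ infinitely often. It thus tends to $-\infty$.
\end{proof}

\paragraph{Interpretation of Theorem~\ref{thm:main}}
Part (b) is the corrected form of \cite[Theorem~3.14]{HKM}. That theorem
does not assume \eqref{eq:G}, and in place of Assumption~\ref{ass:stab} it
requires $\vartheta>0$ and
\begin{equation}\label{eq:old}
  (1-\rho_u)\vartheta\ge M_0+M_1.
\end{equation}
Its third outcome is that $x_k\in C(\delta^\circ_{\max})$ infinitely often,
where $\delta^\circ_{\max}$ is given by \eqref{eq:dmax} with the constants
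\begin{align*}
  A^\circ&:=\min\bigl(\theta\gamma^2,\ \Delta_0,\ \Lambda_0,\
  \gamma/\Delta^{\LP}_{\max}\bigr),\\
  B^\circ&:=\min\left(\frac{(1-\rho_u)\eta\kappa^2}{M_2R},\
  \frac{1}{L^\omega(L^{F'}+\eps_{F'})},\
  \frac{2(1-\eta)\tau}{\beta R}\right).
\end{align*}
Our $B$ contains $\rho_s$ because this threshold decides whether $\Delta_k$
shrinks, and $L^F$ because this is the constant that bounds $\|F'\|$. Our
$A$ contains $\theta$ instead of $\theta\gamma^2$ because the norm
inequality gives $\normLP{d}\ge\|d\|/\gamma$, whereas the proof of
\cite[Lemma~3.12]{HKM} uses $\normLP{d}\ge\gamma\|d\|$ at this point. It
contains $\kappa_l$ because a rejected step of length one may leave
$\Delta_{k+1}=\kappa_l$. The entry $\gamma/\Delta^{\LP}_{\max}$ is not
needed. The value $\delta_{\max}$ can exceed $\delta^\circ_{\max}$, but
both are of order $\sqrt\vartheta$ as $\vartheta\to0$. We do not claim that
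our constants are optimal.

Part (a) places no restriction on the radius updates. Since every tail of a
run is again a run, each iteration $K$ is followed by a visit to the region
obtained by using $\Delta_K$ and $\Lambda_K$ in the definition of $A$. For
exact data and $\vartheta=0$ we have $\delta_{\max}=0$ for any $A$. The
third outcome then gives $\liminf_k\tilde\Psi(x_k)=0$, so the noiseless
convergence theorem of \cite{BGNW05} follows without \eqref{eq:G}.

\begin{rem}\label{rem:verbatim}
With its own hypotheses and constants, \cite[Theorem~3.14]{HKM} becomes
true once a fourth outcome is added, namely that
\[
  \min(\Delta_k,\Lambda_k)
  <r^\circ:=\min(A^\circ,B^\circ\delta^\circ_{\max})
  \quad\text{for infinitely many }k.
\]
Indeed, the bound on $P_k$ in Lemma~\ref{lem:cauchy} remains valid with
$\delta=\delta^\circ_{\max}$ and $r^\circ$ in place of $\bar r$. For
$\alpha_k<1$ it uses only the last entry of $B$, which $B^\circ$ shares.
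For $\alpha_k=1$ it follows from $m(d_k^{\LP})\ge\delta\Lambda_k/R$. If the
first, third, and fourth outcomes all fail, then infinitely many iterations
are very successful and Step~2 applies. None of this uses
Assumption~\ref{ass:stab}.
\end{rem}

\section{Counterexamples}\label{sec:examples}

Each of the following runs satisfies all hypotheses of
\cite[Theorem~3.14]{HKM} and has none of its three outcomes. The first also
satisfies Assumption~\ref{ass:stab} and the second also satisfies
\eqref{eq:G}, so neither of these corrections suffices alone. In both,
$\omega$ is polyhedral, $F$ is smooth, and $\tilde\phi$ is bounded below.
We use the $\ell^1$-norm as $\normLP{\cdot}$ and take
$\gamma=L^\omega=L^F=L^{F'}=\beta=1$.

\subsection{Cycling without the Growth Condition}

We use the parameters of \cite[Table~1]{HKM},
\begin{gather*}
  \Delta_0=\Delta_0^{\LP}=1,\qquad
  \Delta^{\LP}_{\max}=10,\qquad
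  \kappa_u=0.8,\\
  \rho_u=\kappa_l=\eta=0.1,\qquad
  \rho_s=\theta=\tau=0.5.
\end{gather*}
Let $\omega(y)=y$, $F(u,v)=\cos u$, and $\eps=2^{-30}$. All evaluations are
exact except for
\[
  \tilde F'(0,0)=(-\eps,0),\quad
  \tilde F'(1,0)=(-\sin1,-\eps),\quad
  \tilde F'(1,1)=(-\sin1,\eps).
\]
Thus $\eps_F=0$ and $\eps_{F'}=\eps$, and $\vartheta=2\eps$ satisfies both
Assumption~\ref{ass:stab} and \eqref{eq:old}. Take $x_0=(0,0)$ and $B_0=I$.
For $k\ge1$ take $B_k=0$, $\Delta_k=1$, and $\Delta_k^{\LP}=\eps$. The run
has three phases.
\begin{enumerate}
\item For $k=0$ the LP step is $(1,0)$. The line search test reads
  $\alpha\eps-\alpha^2/2\ge0.1\,\alpha\eps$, that is, $\alpha\le1.8\,\eps$.
  Hence $d_0^C=(\eps,0)$, and we take $d_0=d_0^C$.
\item For $1\le k<1/\eps$ we have $x_k=(k\eps,0)$ and take
  $d_k=d_k^C=d_k^{\LP}=(\eps,0)$. This leads to the point $(1,0)$.
\item At $(1,0)$ and at $(1,1)$ the Cauchy step is still $(\eps,0)$, with
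  model decrease $\eps\sin1$. We take $d_k=(0,1)$ at the first point and
  $d_k=(0,-1)$ at the second. Both steps are admissible, as they have the
  larger model decrease $\eps$.
\end{enumerate}
In every iteration $0<P_k\le\eps$ and $\tilde\phi$ does not increase, so
$\tilde\rho_k\ge2/3>\rho_s$. All steps are accepted, and the radii above
are admissible because $\normLP{d_k^C}=\eps$.

The criticality $\tilde\Psi(x_k)$ is the largest absolute entry of
$\tilde F'(x_k)$. It is always positive, and it equals $\sin1>0.8$ for all
$k\ge1/\eps$. On the other hand, $A^\circ=A=0.1$ and
$B^\circ\ge B=1/30000$, so
\[
  \delta^\circ_{\max}\le\delta_{\max}=\sqrt{5.4\cdot10^7\,\eps}<0.25.
\]
The same run exists for every smaller power of two $\eps$. Hence no bound
that tends to zero with the noise and $\vartheta$ can hold for unrestricted
radius updates. The gap in \cite{HKM} is that its Lemma~3.12 needs a lower
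bound on the criticality from $k=0$ on, while the proof of the theorem has
one only for large $k$.

\subsection{Stalling with Insufficient Stabilization}

Let $n=p=1$, $\omega(y)=\max(y,0)$, $F(x)=2-x$, $B_k=0$, and
$\eps=10^{-4}$. Choose
\begin{gather*}
  \Delta_0=10\,\eps,\qquad
  \Delta_k^{\LP}=\Delta^{\LP}_{\max}=1,\qquad
  \vartheta=4\eps,\\
  \rho_u=\eta=\theta=\tau=\tfrac12,\qquad
  \rho_s=\tfrac9{10},\qquad
  \kappa_l=\kappa_u=\tfrac14.
\end{gather*}
Set $\Delta_{k+1}=\Delta_k/4$ for even $k$ and $\Delta_{k+1}=2\Delta_k$ for
odd $k$. The points $x_0=0$, $x_{k+1}=x_k+\Delta_k$ increase strictly to
$25\,\eps$. Define
\[
  \tilde F(x_k):=F(x_k)-(-1)^k\eps,
\]
and let all other evaluations be exact. Then $\eps_F=\eps$ and
$\eps_{F'}=0$, so \eqref{eq:old} holds with equality.

Since $\tilde F(x_k)>1$, we have $\tilde\Psi(x_k)=1$, $d_k^{\LP}=1$, and
$d_k^C=\Delta_k$. With $d_k=d_k^C$ we obtain
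\[
  \tilde\rho_k=\frac{\Delta_k+2\eps}{\Delta_k+4\eps}
  \in\bigl(\tfrac12,\tfrac67\bigr]\quad(k\text{ even}),
  \qquad
  \tilde\rho_k=\frac{\Delta_k+6\eps}{\Delta_k+4\eps}>1
  \quad(k\text{ odd}).
\]
All steps are accepted, and exactly the odd ones are very successful. The
sequences above thus form a run of Algorithm~\ref{alg:slp}, and it
satisfies \eqref{eq:G} with $\nu=2$.

Here $A^\circ=A=10\,\eps$, $B^\circ=1/96$, and $B=1/480$, which gives
$\delta^\circ_{\max}=\delta_{\max}=0.8$. The critical region is never
entered. The gap in \cite{HKM} is that the proof of its Lemma~3.12 derives
a bound on $\|d_k\|$ for $\tilde\rho_k<\rho_u$ and then uses it for all
$\tilde\rho_k<\rho_s$.

\section{Conclusion}\label{sec:conclusion}

The convergence of stabilized successive linear programming follows from
two facts. Outside the critical region the capped radius does not decrease,
and once it has its target value, accepted steps do not increase the noisy
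objective while very successful ones lower it by a fixed amount. For
implementations, the counterexamples suggest two precautions: choose
$\vartheta$ according to $\rho_s$, and enlarge small radii after very
successful steps.

\end{document}
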